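\documentclass[12pt]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Capacity Transfers, Supply Functions,\\ and the U-Shape: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When does moving capacity to the largest firm lower prices? Fioretti, He and Tamayo answer this question for a supply-function duopoly with inelastic demand and a competitive fringe, in which one firm owns all the low-cost capacity. Equilibrium exists and is unique. Transfers of high-cost capacity to that firm raise prices if its low-cost capacity is abundant. They lower prices if that capacity is scarce and the firm's high-cost holdings remain small. We give a short, self-contained proof of the whole result. One formula describes the equilibrium in every regime and is increasing in its only parameter by inspection. That parameter is the minimum of an increasing and a decreasing function of the transfer, which gives both comparative statics. The formula also locates the bottom of the U-shape in closed form.
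\end{abstract}

\section{Introduction}

Ownership caps and divestiture orders treat a larger leading firm as a threat to consumers. \citet{FHT}, henceforth FHT, show that this presumption can fail when technologies differ in cost. Their main theorem, Proposition~2, concerns two firms that bid supply schedules against uncertain, inelastic demand, with a competitive fringe capping the price. The leader owns all the low-cost capacity. The theorem says that equilibrium exists and is unique, and it signs the effect of moving high-cost capacity from the rival to the leader.

The proof in FHT, the only one we know, rests on five lemmas. It finds the general solution of the first-order conditions in two price regimes and discards a logarithmic branch. It then matches three coefficients at the price where the leader switches technology, and shows by derivative estimates that the matched solution is monotone in the remaining coefficient. The comparative statics come from constructing the equilibrium separately under abundance and under scarcity.

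This paper proves the same theorem with three simplifications. First, until the leader switches technology, each firm's supply times its \emph{rival's} markup equals the same quantity, the area under market supply. This identity reduces the system to one separable equation, so the logarithmic branch never appears. Second, both regimes are covered by the single formula \eqref{eq:family}. It is monotone in its parameter because $r+1/r$ and $r-1/r$ increase on $[1,\infty)$, and this observation replaces the computations of FHT's Lemma~A.5. Third, the equilibrium parameter is the minimum in \eqref{eq:kappa}. Abundance and scarcity only determine which entry is smaller, so each takes a few lines.

The proof uses one-variable calculus and no outside result. It does not assume that schedules are continuous, and it allows any rule for breaking ties. It also verifies optimality against all deviations, a check that FHT write out for a numerical example. As a by-product, we obtain in closed form the transfer at which the price effect changes sign under scarcity, which FHT leave to numerical solution.

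\paragraph{Related literature.} Supply function equilibrium and its first-order conditions are due to \citet{KM}. \citet{H07,H08} obtains uniqueness from capacity constraints and a price cap, for firms with a common constant marginal cost and for symmetric firms, respectively. \citet{AH} study the regularity and ordering of equilibria with asymmetric firms. \citet{N} solves symmetric markets with stepped marginal costs. For a duopoly with different constant marginal costs, \citet{YC} derive the linear and logarithmic solutions and discard the latter.

We keep FHT's plan of reducing the candidates to a one-parameter family and selecting one member at the fringe price. The schedules in \eqref{eq:family} are theirs, written in different coordinates. The deviations that exclude flat segments and jumps are the familiar ones, used by Holmberg and in FHT's Lemmas A.1, A.2 and A.4. Obtaining a derivative from two opposite incentive constraints is the envelope argument of \citet{M}, and it also appears in FHT's Lemma~A.4. Passing from monotone solutions of the first-order conditions to global optimality is likewise standard; see \citet{HNR}. Our contribution is the shorter integration, the unified formula, and what follows from it.

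\medskip
Section~\ref{s:model} presents the model and the results, and Section~\ref{s:conclusion} concludes. Appendix~\ref{a:theory} contains the complete proofs.

\section{Deriving the U-Shape}\label{s:model}

\noindent\textbf{Setup.} Three technologies have constant marginal costs $0\le c^l<c^h<c^f<\infty$. Firm~1 owns low-cost capacity $K_1^l>0$ and high-cost capacity $K_1^h\ge0$. Firm~2 owns high-cost capacity $K_2^h>0$. After $\delta\in[0,K_2^h]$ high-cost units move from Firm~2 to Firm~1, total capacities are
\[
Q_1=K_1^l+K_1^h+\delta,\qquad Q_2=K_2^h-\delta .
\]
Each firm produces at least cost. FHT also assume $K_1^l>K_2^h$, which we do not need.

Firm $i$ submits a non-decreasing, right-continuous schedule $S_i:[0,c^f]\to[0,Q_i]$, and $S=S_1+S_2$ is market supply. Demand is inelastic and can take any value $D\ge0$. The clearing price $p^*$ is the least $p$ with $S(p)\ge D$. If there is none, then $p^*=c^f$ and a competitive fringe covers the shortfall. Offers below $p^*$ are accepted in full, and the two firms are served before the fringe. Their sales therefore satisfy
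\begin{equation}\label{eq:sales}
S_i(p^*-)\le q_i\le S_i(p^*),\qquad q_1+q_2=\min\{D,S(p^*)\},
\end{equation}
where $S_i(p-)$ is the left limit and $S_i(0-)=0$. FHT do not specify how demand is split when both schedules jump at $p^*$. We allow any rule consistent with \eqref{eq:sales}.

\begin{definition}\textbf{Supply Function Equilibrium (SFE).}
A pair $(S_1,S_2)$ is an SFE if there is no $D\ge0$ at which a firm would earn more by submitting another schedule.
\end{definition}

\subsection{One Formula for Both Regimes}

Measure prices from the high cost, and write
\[
u=p-c^h,\qquad U=c^f-c^h,\qquad a=c^h-c^l,\qquad L=K_1^l .
\]
For $u\ge0$ and a parameter $k\in[0,L/a)$, define
\begin{equation}\label{eq:family}
\begin{aligned}
s_1(u;k)&=k\Big[u+\frac a2\Big(r+\frac1r\Big)\Big],\\
s_2(u;k)&=k\Big[u+\frac a2\Big(r-\frac1r\Big)\Big],
\end{aligned}
\qquad\text{where}\quad r=\max\Big\{1,\frac{ku}{L-ka}\Big\}.
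\end{equation}
The ratio $r$ is continuous and non-decreasing in $u$ and in $k$, and $r\pm1/r$ are non-negative and increasing for $r\ge1$. So each $s_i$ is continuous, and it is strictly increasing in $u$ when $k>0$. The sum $s=s_1+s_2=k(2u+ar)$ is strictly increasing in $k$. Supply at the top of the price range,
\[
F_i(k)=s_i(U;k),
\]
increases strictly and continuously from $0$ to $\infty$ on $[0,L/a)$. We can therefore define
\begin{equation}\label{eq:kappa}
\kappa(\delta)=\min\big\{F_1^{-1}(L+K_1^h+\delta),\;F_2^{-1}(K_2^h-\delta)\big\}.
\end{equation}
This is the only $k$ such that $F_i(k)\le Q_i$ for both firms, with equality for at least one.

\paragraph{Equilibrium and the effect of transfers.} The following is FHT's Proposition~2, with the equilibrium made explicit.

\begin{proposition}\label{p:main}\textbf{The unique equilibrium and its comparative statics.}
In the market above, let $K_2^{\mathrm{eff}}=\frac{c^f-c^l}{c^f-c^h}K_2^h$.
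\begin{enumerate}
\item For each $\delta\in[0,K_2^h]$ there is exactly one SFE, namely
\begin{equation}\label{eq:sfe}
S_i^\delta(p)=
\begin{cases}
0, & p<c^h,\\
s_i\big(p-c^h;\kappa(\delta)\big), & c^h\le p<c^f,\\
Q_i, & p=c^f .
\end{cases}
\end{equation}
\item Let $0\le\delta_2<\delta_1\le K_2^h$ and $p\in[c^h,c^f)$.
\begin{itemize}
\item[a.] (Abundance.) If $K_1^l>K_2^{\mathrm{eff}}$, then $S^{\delta_1}(p)<S^{\delta_2}(p)$.
\item[b.] (Scarcity.) If $K_1^l<K_2^{\mathrm{eff}}$, there is $\eta>0$, depending only on the costs, $K_1^l$ and $K_2^h$, such that $S^{\delta_1}(p)>S^{\delta_2}(p)$ whenever $K_1^h+\delta_1\le\eta$.
\end{itemize}
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{a:main}.
\end{proof}

Outside $[c^h,c^f)$, market supply does not depend on $\delta$. Hence the larger transfer weakly raises the clearing price at every demand in \textit{Part 2.a}, and weakly lowers it in \textit{Part 2.b}. The change is strict whenever the initial price lies in $(c^h,c^f)$.

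\subsection{The Bottom of the U}

The first entry of \eqref{eq:kappa} rises with $\delta$ and the second falls. Supply is thus greatest where they meet, that is, where both schedules reach capacity without a jump at $c^f$. Finding this point takes only a quadratic equation.

\begin{proposition}\label{p:turn}\textbf{Turning point.}
Suppose $K_1^l<K_2^{\mathrm{eff}}$. Let $K=K_1^l+K_1^h+K_2^h$, let $g$ be the positive root of $(U/a)^2g^2+Kg=L^2$, and put
\[
\delta^*=K_2^h-\frac{K-g}{2}.
\]
For each $p\in[c^h,c^f)$, the function $\delta\mapsto S^\delta(p)$ on $[0,K_2^h]$ is strictly increasing where $\delta\le\delta^*$ and strictly decreasing where $\delta\ge\delta^*$. Moreover $\delta^*<K_2^h$, and $\delta^*>0$ if $K_1^h$ is small enough.
\end{proposition}
\begin{proof}
See Appendix~\ref{a:turn}.
\end{proof}

\paragraph{Numerical example.} FHT's scarcity example has $(c^l,c^h,c^f)=(0,1,2)$, $K_1^l=5$, $K_1^h=0$, $K_2^h=4$ and $D=6$. Here $g^2+9g=25$, so $\delta^*=(\sqrt{181}-11)/4$. The first two transfers in the table are theirs. The others show the minimum price and the right arm of the U.
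\begin{center}
\begin{tabular}{lccccc}
\toprule
Transfer $\delta$ & $0$ & $0.5$ & $\delta^*\approx0.613$ & $1.5$ & $2$\\
\midrule
$\kappa(\delta)$ & $5/2$ & $30/11$ & $\approx2.773$ & $5/2$ & $2$\\
Clearing price & $1.7$ & $1.6$ & $\approx1.582$ & $1.7$ & $2$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}\label{s:conclusion}

In this duopoly, the marginal costs and the leader's low-cost capacity determine an ordered family of supply schedules. Ownership of high-cost capacity only selects a member of that family, namely the highest one that both firms can deliver. A marginal transfer raises supply when the recipient alone limits this choice, and lowers supply otherwise.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Theoretical Appendix}\label{a:theory}

\subsection{Preliminaries}

\noindent\textbf{Profits.} From now on prices are written as $u=p-c^h\in[-c^h,U]$, and $j$ denotes the rival of firm $i$. Selling $x$ units at price $u$ yields
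\[
\pi_1(u,x)=ux+a\min\{x,L\},\qquad \pi_2(u,x)=ux .
\]
We use these formulas for all real $x$. Their right derivatives in $x$, namely $m_1(u,x)=u+a\mathbf 1_{\{x<L\}}$ and $m_2(u,x)=u$, are non-increasing in $x$.

\medskip
\noindent\textbf{The family.} Let $t_k=L/k-a>0$, with $t_0=\infty$, so that $r=\max\{1,u/t_k\}$. Then \eqref{eq:family} reads
\begin{equation}\label{eq:pieces}
\begin{aligned}
s_1&=k(u+a), & s_2&=ku &&\text{for }u\le t_k,\\
s/u&=k(2+a/t_k),\quad & u(s_1-s_2)&=kat_k &&\text{for }u\ge t_k .
\end{aligned}
\end{equation}
In particular $s_1<L$ exactly when $u<t_k$. Above $t_k$ we have $u\,\partial r/\partial u=r$, so \eqref{eq:family} gives $us_1'=s_2$ and $us_2'=s_1$. Together with the first line of \eqref{eq:pieces}, this shows that
\begin{equation}\label{eq:foc}
s_i(u)=m_i\big(u,s_i(u)\big)\,s_j'(u)\qquad\text{for }u>0,\ u\ne t_k .
\end{equation}

\subsection{Proof of Proposition~\ref{p:main}}\label{a:main}

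\subsubsection{Proof of Proposition~\ref{p:main}.1 \textit{(Existence)}}

Take $k=\kappa(\delta)$. The schedules \eqref{eq:sfe} are admissible because $F_i(k)\le Q_i$. Nothing is sold at $D=0$, so fix $D>0$ and let $P\in[0,U]$ be the clearing price. Fix a firm $i$ and put
\[
G(v)=\pi_i\big(v,D-s_j(v)\big),\qquad 0\le v\le U .
\]
The function $G$ is continuous, and outside a finite set
\[
G'(v)=x-m_i(v,x)\,s_j'(v),\qquad\text{where } x=D-s_j(v).
\]
The expression on the right is strictly increasing in $x$, and by \eqref{eq:foc} it vanishes at $x=s_i(v)$. So $G'(v)$ has the sign of $D-s(v)$, and $G$ is maximal at $P$.

No deviation earns more than $G(P)$. If it leads to a price $v>0$, firm $i$ sells at most $D-s_j(v)$ and earns at most $G(v)$. If it leads to a price $v\le0$, the firm earns at most $G(0)$, which is $\pi_1(0,D)$ for Firm~1 and $0$ for Firm~2.

Without deviating, the firm earns $G(P)$ if $0<P<U$, since the rival sells $s_j(P)$. It also earns $G(P)$ if $P=0$, since Firm~1 then serves all of $D$. Finally let $P=U$. If $q_i=Q_i$, the firm sells its whole capacity at the highest price and cannot do better. If $q_i<Q_i$, then $F_i(k)\le q_i<Q_i$, so $F_j(k)=Q_j$. By \eqref{eq:sales}, $q_i=D-s_j(U)$, and the firm again earns $G(P)$. \qed

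\subsubsection{Proof of Proposition~\ref{p:main}.1 \textit{(Uniqueness)}}

Let $(S_1,S_2)$ be an SFE. We need only one kind of deviation, a \emph{block}: offer nothing below a price $v$, and $x$ units from $v$ on. If $0<x\le\min\{Q_i,D-S_j(v)\}$, the block is sold in full at a price of at least $v$. The equilibrium profit at $D$ is then at least $\pi_i(v,x)$. It is also non-negative, because the firm can offer nothing. Taking $D=Q_1+Q_2$, $v=U$ and $x=Q_i$ shows that $S_i(U)=Q_i$.

At demand $D=S(u)$, firm $i$ sells $S_i(u)$ at a price of at most $u$. Hence $\pi_i(u,S_i(u))\ge0$, and
\begin{equation}\label{eq:ic}
\pi_i\big(u,S_i(u)\big)\ \ge\ \pi_i\big(v,S(u)-S_j(v)\big)
\end{equation}
whenever $0\le S(u)-S_j(v)\le Q_i$. For $v>0$ the inequality also holds when $S(u)-S_j(v)<0$, since its right side is then negative.

\medskip
\noindent\textit{Step 1: Raising the price.} If $S_i(u)>0$ and $v>u$, then $S_j(v)>S_j(u)$. Otherwise \eqref{eq:ic} would say that $S_i(u)$ earns no more at $v$ than at $u$. In particular $S_j$ is positive above $u$, and the same argument applies there with the firms exchanged. Thus
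\begin{equation}\label{eq:strict}
S(u)>0\quad\Longrightarrow\quad S_1\text{ and }S_2\text{ are strictly increasing on }[u,U].
\end{equation}
For $u<0$ we have $S_2(u)=0$, because $\pi_2(u,S_2(u))\ge0$. By \eqref{eq:strict}, $S=0$ there. If $Q_2=0$, then \eqref{eq:strict} gives $S=0$ below $U$, which is \eqref{eq:sfe} with $\kappa=0$. So assume $Q_2>0$. Then \eqref{eq:strict} gives $S_i<Q_i$ below $U$ for both firms.

\medskip
\noindent\textit{Step 2: Undercutting.} Let $0<u\le U$ and $\varepsilon>0$, and suppose that $x_i=S_i(u-)+\varepsilon\le Q_i$ for both firms. At $D=S(u-)+\varepsilon$, blocks of size $x_i$ at prices $v\uparrow u$ show that each firm earns at least $\pi_i(u,x_i)$. Since $x_1+x_2>D$, some firm sells less than its $x_i$. The clearing price must therefore exceed $u$.

For $u<U$ this says that $S(u)<S(u-)+\varepsilon$ for all small $\varepsilon$. Both schedules are therefore continuous as functions on $[0,U)$. For $u=U$ it is impossible, so
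\begin{equation}\label{eq:end}
S_i(U-)=Q_i\quad\text{for at least one firm.}
\end{equation}

\medskip
\noindent\textit{Step 3: A common derivative.} Let $t\in[0,U]$ be the least price with $S_1(t)\ge L$. By \eqref{eq:strict}, $S_1>L$ above $t$. Fix $w\in(0,U)$ with $w\ne t$, and take $u$ and $v$ near $w$. By continuity, both quantities in \eqref{eq:ic} are near $S_i(w)<Q_i$. In that range $\pi_i(v,x)=(v+b)x+\text{constant}$, where $b=a$ if $i=1$ and $w<t$, and $b=0$ otherwise. So \eqref{eq:ic}, and the same inequality with $u$ and $v$ exchanged, rearrange to
\[
(v-u)S(u)\ \le\ (v+b)S_j(v)-(u+b)S_j(u)\ \le\ (v-u)S(v).
\]
Since $S$ is continuous, $(u+b)S_j$ has derivative $S$. That is,
\begin{equation}\label{eq:ode}
(uS_1)'=\big((u+a)S_2\big)'=S\ \text{ on }(0,t),\qquad
(uS_1)'=(uS_2)'=S\ \text{ on }(t,U).
\end{equation}

\medskip
\noindent\textit{Step 4: Integration.} On $(t,U)$, the sum and the difference of the two equations show that $S/u$ and $u(S_1-S_2)$ are constant. It follows that $t>0$, since $t=0$ would give both $S(0)=0$ and $S_1(0)\ge L$.

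Let $\Phi(u)=\int_0^uS$. On $(0,t)$ we have $uS_1=\Phi$. Dividing by $u$ and letting $u\downarrow0$ gives $S_1(0)=S(0)$. So $S_2(0)=0$, and $(u+a)S_2=\Phi$ as well. Therefore
\[
\Phi'=\frac{\Phi}{u}+\frac{\Phi}{u+a},\qquad\text{whence}\qquad \Phi=k\,u(u+a)
\]
for a constant $k\ge0$. Thus $S_1=k(u+a)$ and $S_2=ku$ on $[0,t)$, and $ka=S_1(0)<L$.

If $t=U$, then $k(U+a)\le L$, so $U\le t_k$. If $t<U$, continuity at $t$ gives $t=t_k$ and shows that the two constants on $(t,U)$ are those in \eqref{eq:pieces}. In either case $S_i=s_i(\cdot\,;k)$ on $[0,U)$. Finally, $F_i(k)=S_i(U-)\le Q_i$, with equality for some firm by \eqref{eq:end}. Hence $k=\kappa(\delta)$. \qed

\subsubsection{Proof of Proposition~\ref{p:main}.2 \textit{(Abundance and Scarcity)}}

Since $s(u;k)$ is strictly increasing in $k$, it suffices to decide which entry of \eqref{eq:kappa} is the minimum. Let $k_0=L/(U+a)$, so that $t_{k_0}=U$. By \eqref{eq:pieces},
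\[
F_1(k_0)=L,\qquad F_2(k_0)=\frac{LU}{U+a}=\frac{L}{K_2^{\mathrm{eff}}}\,K_2^h .
\]

Under abundance $K_2^h<F_2(k_0)$, so for every $\delta$
\[
F_2^{-1}(K_2^h-\delta)<k_0\le F_1^{-1}(L+K_1^h+\delta).
\]
The minimum is $F_2^{-1}(K_2^h-\delta)$, which is strictly decreasing in $\delta$.

Under scarcity $F_1^{-1}(L)=k_0<F_2^{-1}(K_2^h)$. By continuity, there is $\eta\in(0,K_2^h)$ with $F_1^{-1}(L+\eta)<F_2^{-1}(K_2^h-\eta)$. Whenever $K_1^h+\delta\le\eta$, the minimum is then $F_1^{-1}(L+K_1^h+\delta)$, which is strictly increasing in $\delta$. \qed

\subsection{Proof of Proposition~\ref{p:turn} \textit{(Turning Point)}}\label{a:turn}

Let $k>0$ be the unique solution of $F_1(k)+F_2(k)=K$, and put $d=K_2^h-F_2(k)<K_2^h$. If $\delta\le d$, then $Q_2\ge F_2(k)$ and $Q_1=K-Q_2\le F_1(k)$. Hence $F_1^{-1}(Q_1)\le k\le F_2^{-1}(Q_2)$. If $\delta\ge d$, these inequalities are reversed. So $\kappa$ is strictly increasing up to $d$ and strictly decreasing from $d$ on. By Proposition~\ref{p:main}.2.b, $d>0$ when $K_1^h<\eta$.

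It remains to show that $d=\delta^*$. Scarcity gives $K>F_1(k_0)+F_2(k_0)$, so $k>k_0$ and $t_k<U$. Let $\gamma=F_1(k)-F_2(k)$. The second line of \eqref{eq:pieces} at $u=U$, together with $kt_k=L-ka$, gives
\[
\frac{U\gamma}{a}=L-ka>0,\qquad K\gamma=ka\,(2kt_k+ka)=L^2-(L-ka)^2 .
\]
Thus $\gamma$ is the positive root $g$, and $F_2(k)=(K-g)/2$. \qed

\end{document}
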